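# A Short Proof of Convergence for Truncated Functionals Under Dirichlet Process Mixture Models

Claude

*Autonomous unpublished manuscript*

Posterior functionals of a Dirichlet process mixture are commonly simulated by cutting off the stick-breaking series for the mixing distribution. Gelfand and Kottas (2002) supported this practice with four convergence theorems. This article derives all four from the fact that truncating at the $J$th term amounts to setting the $J$th stick-breaking fraction equal to one. First, a single series dominates every truncation error. For a linear functional with a finite $r$th absolute moment under the base measure, $1\le r<\infty$, this gives convergence almost surely and in $r$th mean at once. Second, the mixture distribution function is affine in the $J$th fraction. This gives almost sure convergence of the lower quantile at each fixed level in $(0,1)$, for any kernel, where the original theorem gave convergence in probability outside a null set of levels. The proofs take a few lines each and use only elementary probability.

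**Key Words:** Dirichlet process mixing; Linear functionals; Perpetuities; Quantiles; Stick-breaking; Truncation.

## 1. INTRODUCTION

Many samplers for Dirichlet process mixture models integrate out the mixing distribution $G$. To learn about a quantile or a hazard rate, one must then put $G$ back. Gelfand and Kottas (2002), hereafter GK, do so by drawing $G$ given the latent parameters from the series of Sethuraman (1994), keeping $J$ terms. Their Theorems 1–4 state that the resulting functionals converge as $J\to\infty$. They give separate arguments for bounded linear functionals, square integrable linear functionals and quantiles.

Truncation has been studied extensively. Its error in total variation is at most the unallocated mass; see Muliere and Tardella (1998), Ishwaran and James (2001), and Arbel, De Blasi, and Prünster (2019). This settles bounded linear functionals in one line, but does not control unbounded ones, such as a normal mixture density at a point. For almost sure convergence of functionals under a random stopping rule, see Ghosal and van der Vaart (2017, prop. 4.20). For quantiles, the usual route combines weak convergence with the quantile convergence lemma (van der Vaart 1998, lemma 21.2), and it leaves exceptional levels.

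A second line of work treats random series called perpetuities (Vervaat 1979), of which a Dirichlet mean is an example (Feigin and Tweedie 1989; Guglielmi and Tweedie 2001). Two of its results are close to our argument. One is the bound on the moments of a perpetuity by Minkowski's inequality, as presented in Alsmeyer, Iksanov, and Rösler (2009, proof of theorem 1.4). The other is that a perpetuity with nonzero multipliers has a degenerate or a continuous law (Grincevičius 1974; Alsmeyer et al. 2009, theorem 1.3).

This article gives one short, self-contained argument for all of GK's theorems. It starts from the description of truncation used by Ishwaran and James (2001), in which the last fraction is set to one. The classical Minkowski bound, applied to one dominating series, then covers bounded and unbounded linear functionals together. A remark on affine functions covers quantiles at each fixed level in $(0,1)$. Neither the description of truncation nor the Minkowski bound is new. What we offer is the reduction to them and the quantile argument, whose conclusion we have not seen stated elsewhere.

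Section 2 sets up the model and recalls GK's theorems. Section 3 explains the approach, states our results and compares the proofs. Section 4 gives two examples. All proofs are in the Appendix.

## 2. DIRICHLET PROCESS MIXING AND TRUNCATION

### 2.1 REVIEW

For each $\theta$ in a measurable space $\Theta$, let $K(\cdot;\theta)$ be a distribution function on the real line, with $K(c;\cdot)$ measurable for every $c$. Put
$$F(c;G)=\int K(c;\theta)\,G(d\theta).$$
When the kernel has a finite density $k(c;\theta)$, measurable in $\theta$, put $f(c;G)=\int k(c;\theta)\,G(d\theta)$.

Under a $\mathrm{DP}(\nu G_0)$ prior, the law of $G$ given latent parameters $\theta_1^*,\dots,\theta_n^*$ is $\mathrm{DP}(\alpha Q)$, where
$$\alpha=\nu+n,\qquad Q=\alpha^{-1}\Big(\nu G_0+\sum_{i=1}^n\delta_{\theta_i^*}\Big)\tag{2.1}$$
(Ferguson 1973). As in GK's proofs, we hold the $\theta_i^*$ fixed.

Let $z_1,z_2,\dots$ be iid $\mathrm{Be}(1,\alpha)$ and, independently, let $\theta_1,\theta_2,\dots$ be iid from $Q$. Write $R_0=1$, $R_j=\prod_{s\le j}(1-z_s)$ and $\omega_j=z_jR_{j-1}$. Define
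$$G=\sum_{j\ge1}\omega_j\delta_{\theta_j},\qquad G_J=\sum_{j<J}\omega_j\delta_{\theta_j}+R_{J-1}\delta_{\theta_J}.\tag{2.2}$$
We have $\sum_{j\le J}\omega_j=1-R_J$, and $R_J$ decreases to $0$ almost surely because $ER_J=(E(1-z_1))^J\to0$. So $G_J$ and, almost surely, $G$ are probability measures. Sethuraman (1994) showed that $G\sim\mathrm{DP}(\alpha Q)$. Our proofs work directly with (2.2).

Write $G(h)=\int h\,dG$. A *linear functional* is one of the form $H(F(\cdot;G))=G(h)$, where $h(\theta)=H(K(\cdot;\theta))$ is real valued and measurable. The lower $p$th quantile of a distribution function $F$ is $\eta_p(F)=\inf\{y:F(y)\ge p\}$.

### 2.2 THE THEOREMS OF GELFAND AND KOTTAS

In this notation, GK's four theorems make the following assertions as $J\to\infty$.

- **GK1.** If $h$ is bounded, then $G_J(h)\to G(h)$ almost surely.
- **GK2.** If $G_0(h^2)<\infty$, then $E\{G_J(h)-G(h)\}^2\to0$.
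- **GK3.** For fixed $c$ and $d$, continuous functions of $F(c;G_J)$ converge almost surely to their values at $G$. Continuous functions of $(F(c;G_J),f(c;G_J))$ or of $(f(c;G_J),f(d;G_J))$ converge in probability to their values at $G$.
- **GK4.** For $p\in(0,1)$ outside a Lebesgue null set, $\eta_p(F(\cdot;G_J))\to\eta_p(F(\cdot;G))$ in probability.

GK obtain the density statements in GK3 from GK2, and hence under a second moment condition. We prove them whenever the limiting density values are almost surely finite, which is needed for the statements to make sense.

## 3. CONVERGENCE FOR FUNCTIONALS OF $F(\cdot;G_J)$

### 3.1 THE APPROACH

Setting $z_J=1$ in the series for $G$ produces $G_J$. This has two consequences.

First, the coefficients with $j<J$ are unchanged, and in both series the $j$th coefficient lies in $[0,R_{j-1}]$ for every $j$. Therefore, whenever $G(|h|)<\infty$,
$$|G_J(h)-G(h)|\le T_J:=\sum_{j\ge J}R_{j-1}|h(\theta_j)|.\tag{3.1}$$
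All the truncation errors are thus bounded by tails of one series.

Second, each $\omega_j$ is an affine function of $z_J$. Therefore
$$G=z_JG_J+(1-z_J)G_J^0,\tag{3.2}$$
where $G_J^0$ is the series for $G$ with $z_J$ set to $0$. Neither $G_J$ nor $G_J^0$ involves $z_J$.

Inequality (3.1) handles linear functionals. Identity (3.2) handles the one obstacle for quantiles, namely that $F(c;G)$ may equal $p$ exactly.

### 3.2 THE RESULTS

Write $\|X\|_r=(E|X|^r)^{1/r}$.

**Theorem 1.** *Let $h$ be real valued and measurable, with $Q(|h|^r)<\infty$ for some $r\in[1,\infty)$. Then $G(|h|)<\infty$ almost surely, and $G_J(h)\to G(h)$ almost surely and in $r$th mean. Moreover, with $\rho=\|1-z_1\|_r<1$,*
$$\|G_J(h)-G(h)\|_r\le\|h(\theta_1)\|_r\,\frac{\rho^{J-1}}{1-\rho}.$$

By (2.1), $Q(|h|^r)$ is finite exactly when $G_0(|h|^r)$ is. The cases $r=1$ and $r=2$ therefore give GK1 and GK2, together with GK's two corollaries, in the following form.

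**Corollary 1.** *If $G_0(|h|)<\infty$, in particular if $h$ is bounded, then $G_J(h)\to G(h)$ almost surely. If $G_0(h^2)<\infty$, the convergence is also in quadratic mean. Both conclusions hold for $F(c;G_J)$ at any fixed $c$. They hold for $f(c;G_J)$ when $\int k(c;\theta)^2\,G_0(d\theta)<\infty$.*

Next we consider functions of several linear functionals.

**Corollary 2.** *Let $h_1,\dots,h_m$ be real valued and measurable, with $G(|h_i|)<\infty$ almost surely for each $i$. Put $U=(G(h_i))_{i\le m}$ and $U_J=(G_J(h_i))_{i\le m}$. Let $g$ be continuous on a Borel set that almost surely contains $U$ and every $U_J$. Then $g(U_J)\to g(U)$ in probability. If $G_0(|h_i|)<\infty$ for each $i$, the convergence is almost sure.*

Choosing the $h_i$ among $K(c;\cdot)$, $k(c;\cdot)$ and $k(d;\cdot)$ gives GK3. The last theorem contains GK4.

**Theorem 2.** *For any kernel $K$ as in Section 2.1 and each fixed $p\in(0,1)$,*
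$$\eta_p(F(\cdot;G_J))\to\eta_p(F(\cdot;G))\quad\text{almost surely.}$$

The kernel need not be continuous or strictly increasing. The null set may depend on $p$, and Section 4.2 shows that this cannot be avoided.

The proofs use only that the $z_j$ are iid without atoms in $(0,1)$, and that the $\theta_j$ share a common law and are jointly independent of the $z_j$. They never use independence among the $\theta_j$. Hence, for fixed $\nu$, the results also hold when the $\theta_i^*$ are drawn from their posterior. The moment conditions must then be imposed under the posterior mean of $Q$.

### 3.3 COMPARISON WITH EARLIER PROOFS

GK prove GK1 by computing moments of $R_J$ and upgrading convergence in probability through monotonicity. They prove GK2 with the Cauchy–Schwarz inequality, a variance calculation and a formula for $E\omega_j$. For GK4 they consider continuity points of the laws of the mixture distribution function evaluated at the random points $\eta_p\pm\varepsilon$.

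The shortest alternative we can assemble from the literature also has three parts:

1. The total variation bound gives GK1.
2. A separate second moment estimate gives GK2.
3. The quantile convergence lemma, the countability of the jumps of a quantile function, and Fubini's theorem over $p$ give GK4.

The first part is already one line, and we claim no gain for it in isolation. Here it becomes unnecessary, since a single estimate gives GK1 and GK2 together. That estimate needs no beta moments, only $\rho<1$. The third part is replaced by the fact that an affine function which is not identically zero has at most one root. This also removes the exceptional levels.

## 4. TWO EXAMPLES

### 4.1 HAZARDS AND EXTREME VALUES

Take the normal kernel with $\theta=(\mu,\phi)$, where the variance $\phi$ is inverse gamma under $G_0$. Then $k(c;\theta)\le(2\pi\phi)^{-1/2}$, and this bound has moments of all orders under $G_0$. Also, every mixture has $0<F(c)<1$ and $f(c)>0$. By Corollary 2, the hazard and cumulative hazard at a point and the log-likelihood of a fixed sample all converge almost surely.

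For any kernel, the $i$th order statistic in a sample of size $N$ from $F$ has distribution function $B\circ F$, where $B$ is the $\mathrm{Be}(i,N-i+1)$ distribution function. Since $B$ is an increasing bijection of $[0,1]$, we have $\eta_p(B\circ F)=\eta_{B^{-1}(p)}(F)$. Theorem 2 thus covers each fixed quantile of each order statistic, including the maximum.

### 4.2 A MIXTURE WITH A GAP

Let $\Theta=\{0,2\}$, let $Q$ charge both points, and let $K(\cdot;\theta)$ be uniform on $[\theta,\theta+1]$. Almost surely, each value occurs infinitely often among the $\theta_j$. At the random level $q=G(\{0\})\in(0,1)$ we have $\eta_q(F(\cdot;G))=1$. Whenever $\theta_J=2$, however,
$$F(2;G_J)=\sum_{j<J}\omega_j1\{\theta_j=0\}<q,$$
so that $\eta_q(F(\cdot;G_J))>2$.

Almost every realization therefore has a level at which the quantiles fail to converge, although the distribution functions converge uniformly. Theorem 2 says that a level chosen in advance is almost surely not such a level.

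## APPENDIX: PROOFS

**Proof of Theorem 1.** By independence, $\|R_{j-1}h(\theta_j)\|_r=\rho^{j-1}\|h(\theta_1)\|_r$. Minkowski's inequality gives
$$\|T_J\|_r\le\|h(\theta_1)\|_r\sum_{j\ge J}\rho^{j-1}.$$
In particular $G(|h|)\le T_1<\infty$ almost surely, so (3.1) applies and yields the stated bound. The $T_J$ are tails of an almost surely convergent series, so they also tend to $0$ almost surely. $\square$

**Proof of Corollary 2.** It suffices to treat each coordinate $h=h_i$ and apply the continuous mapping theorem. The almost sure statement follows from Theorem 1 with $r=1$. For the other, write
$$G_J(h)=\sum_{j<J}\omega_jh(\theta_j)+R_{J-1}h(\theta_J).$$
The sum tends to $G(h)$ almost surely, since $G(|h|)<\infty$. The last term tends to $0$ in probability, since $R_{J-1}\to0$ and the law of $h(\theta_J)$ does not depend on $J$. $\square$

**Proof of Theorem 2.** Write $F=F(\cdot;G)$ and $F_J=F(\cdot;G_J)$. Fix $c$ and $J$, and condition on all the variables except $z_J$. By (3.2), $F(c)$ is then an affine function of $z_J$ whose value at $z_J=1$ is $F_J(c)$. If $F_J(c)\ne p$, this function equals $p$ for at most one value of $z_J$. Since $z_J$ has no atoms and is independent of the other variables,
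$$P\{F(c)=p,\ F_J(c)\ne p\}=0.\tag{A.1}$$

By Theorem 1 and (A.1), outside one null set the following hold for every rational $c$:

- $F_J(c)\to F(c)$;
- if $F(c)=p$, then $F_J(c)=p$ for all $J$.

Now take any rationals $a<\eta_p(F)<b$, so that $F(a)<p\le F(b)$. The two properties give $F_J(a)<p\le F_J(b)$ for all large $J$, and hence $a\le\eta_p(F_J)\le b$. As $a$ and $b$ can be arbitrarily close to $\eta_p(F)$, the theorem follows. $\square$

## REFERENCES

Alsmeyer, G., Iksanov, A., and Rösler, U. (2009), "On Distributional Properties of Perpetuities," *Journal of Theoretical Probability*, 22, 666–682.

Arbel, J., De Blasi, P., and Prünster, I. (2019), "Stochastic Approximations to the Pitman–Yor Process," *Bayesian Analysis*, 14, 1201–1219.

Feigin, P. D., and Tweedie, R. L. (1989), "Linear Functionals and Markov Chains Associated With Dirichlet Processes," *Mathematical Proceedings of the Cambridge Philosophical Society*, 105, 579–585.

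Ferguson, T. S. (1973), "A Bayesian Analysis of Some Nonparametric Problems," *The Annals of Statistics*, 1, 209–230.

Gelfand, A. E., and Kottas, A. (2002), "A Computational Approach for Full Nonparametric Bayesian Inference Under Dirichlet Process Mixture Models," *Journal of Computational and Graphical Statistics*, 11, 289–305.

Ghosal, S., and van der Vaart, A. (2017), *Fundamentals of Nonparametric Bayesian Inference*, Cambridge: Cambridge University Press.

Grincevičius, A. K. (1974), "On the Continuity of the Distribution of a Sum of Dependent Variables Connected With Independent Walks on Lines," *Theory of Probability and Its Applications*, 19, 163–168.

Guglielmi, A., and Tweedie, R. L. (2001), "Markov Chain Monte Carlo Estimation of the Law of the Mean of a Dirichlet Process," *Bernoulli*, 7, 573–592.

Ishwaran, H., and James, L. F. (2001), "Gibbs Sampling Methods for Stick-Breaking Priors," *Journal of the American Statistical Association*, 96, 161–173.

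Muliere, P., and Tardella, L. (1998), "Approximating Distributions of Random Functionals of Ferguson-Dirichlet Priors," *The Canadian Journal of Statistics*, 26, 283–297.

Sethuraman, J. (1994), "A Constructive Definition of Dirichlet Priors," *Statistica Sinica*, 4, 639–650.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Vervaat, W. (1979), "On a Stochastic Difference Equation and a Representation of Non-negative Infinitely Divisible Random Variables," *Advances in Applied Probability*, 11, 750–783.
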